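# Universal dynamics of the Douglas–Rachford algorithm for phase retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that every smooth map of a ball into its interior is approximated, on a trapping region, by a return map of the Douglas–Rachford iteration for a solvable complex phase retrieval problem. This holds on an open set of specially constructed instances, in all sufficiently large dimensions and codimensions. It also holds for the relaxed and hybrid input-output iterations with parameter in $(0,2)$. In particular, these methods can be robustly chaotic even when the signal is unique up to phase.

## 1 Introduction

Borwein and Sims [8] proposed a sphere and a line as a model for problems in which magnitudes of a signal are measured. They proved that the Douglas–Rachford iteration converges locally when the line crosses the sphere, and conjectured that it converges from every point off one hyperplane, the *singular manifold*. After partial progress in [1], Benoist [5] proved the conjecture with a Lyapunov function, a method developed further in [11].

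The problem being modelled, phase retrieval, has one circle for each measurement. Does the orderly behaviour of one sphere survive? Local convergence is known under regularity assumptions [15, 9], while experiments suggest a chaotic search that ends at a solution [12, 13]. Failures are known for other sets. They include cycles for finite or sparsity constraints [3, 16] and numerically observed periodic basins for ellipses [7]. There are also orbits that wind towards a continuum of solutions [4], which Noll [18] transferred to phase retrieval by designing the prior constraint. We know of no earlier proof of chaos on an open set of starting points for phase retrieval.

We show that, for a product of circles and a linear subspace, *any* smooth dynamics can occur to any given accuracy. Let $\Phi$ be a $C^r$ map of a ball into its interior. Theorem 1 provides an open set of solvable instances with a trapping region on which the first return map is $C^r$-close to $\Phi$ in some coordinates and contracts the others. The only restriction on size is that the dimension and codimension of the subspace be large enough. So uniqueness of the signal, genericity of the data and heavy oversampling do not together ensure convergence from almost every start (Corollary 2). Theorem 2 gives open sets of instances on which a Gaussian start fails with probability exponentially close to one. Our instances are constructed: we make no claim about Fourier measurements or typical random matrices.

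The proof starts from the map $\zeta\mapsto\zeta-\zeta/|\zeta|$, which appears in [8, §6] on the singular manifold. Copies of this map, interleaved with translations, can evaluate any polynomial. We then build a second phase retrieval problem, a *clock*, whose own iteration supplies the translations. Approximating arbitrary maps by rescaled iterates is an idea from smooth dynamics [6, 19], and the clock uses the classical method of phase reduction [17].

### 1.1 Preliminaries

A *problem* consists of a complex subspace $L\subseteq\mathbb C^m$ of dimension $\ell$ and a torus
$$S:=\{x:\ |x_j|=b_j,\ j=1,\dots,m\},\qquad b_j\ge0 .$$
Its *solutions* are the points of $S\cap L$. An *instance* of phase retrieval is a pair $(A,a)\in\mathbb C^{m\times\ell}\times\mathbb C^\ell$ with $A$ of rank $\ell$. It defines the solvable problem with $L=\operatorname{range}A$ and $b_j=|(Aa)_j|$.

Let $P$ be the orthogonal projection onto $L$, and put $Q:=I-P$ and $V:=L^\perp$. With $\operatorname{sgn}\zeta:=\zeta/|\zeta|$, the projection onto $S$ is $p(x)_j=b_j\operatorname{sgn}x_j$. Fix $\alpha,\beta\in(0,2)$ throughout, and set
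$$Tx:=(1-\alpha)Px+Qx+(\alpha P-\beta Q)p(x).\tag{1.1}$$
Equivalently,
$$Tx=x+\beta\big(s(x)-p(x)\big),\qquad s(x):=\beta^{-1}P\big((\alpha+\beta)p(x)-\alpha x\big).\tag{1.2}$$
We call $s(x)\in L$ the *shadow* of $x$.

**Remark 1** (the algorithms covered). For $\alpha=\beta=1$, $T$ is the Douglas–Rachford operator $\frac12(I+R_LR_S)$. For $\alpha=\beta$ it is the relaxed form, also called reflect-reflect-relax. For $\alpha=1$ it is Fienup's hybrid input-output method with a subspace constraint [14, 2]. ◊

Since $T$ commutes with multiplication by unit scalars, we work on the manifold
$$\mathbb X:=(\mathbb C\setminus\{0\})^m/S^1 .$$
On compact sets of points with no zero coordinate, $T$ and all its derivatives depend continuously on $(P,b)$.

A *cycle* of period $N$ and *twist* $\tau$, $|\tau|=1$, is an orbit with no zero coordinates such that $x_{n+N}=\tau x_n$. It gives a fixed point of $T^N$ on $\mathbb X$. The cycle is *stable* if the derivative there has spectral radius less than one, and *spurious* if $p(x_n)\notin L$ for all $n$. A stable spurious cycle persists under $C^1$-small perturbations that commute with unit scalars.

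Fix an integer $r\ge1$. Let $B$ be the closed unit ball of $\mathbb R^d$ and $\Phi:B\to\operatorname{int}B$ a $C^r$ map. A *trap modelled on $\Phi$ to within $\varepsilon$* is a compact set $U\subset\mathbb X$ with a smooth chart identifying it with $B\times B'$, where $B'$ is the closed unit ball of some norm on $\mathbb R^{2m-1-d}$, such that for some $N$:

1. The sets $U,TU,\dots,T^{N-1}U$ lie in $\mathbb X$ and are disjoint, $p(x)\notin L$ on them, and $T^NU\subset\operatorname{int}U$.
2. In the chart, $T^N(\xi,\eta)=(F(\xi,\eta),G(\xi,\eta))$, where
$$\|F(\xi,\eta)-\Phi(\xi)\|_{C^r}<\varepsilon,\qquad \sup\|DG\|<1 .$$

Here $B\times B'$ carries the maximum norm. These conditions persist under $C^r$-small perturbations. Along an orbit that starts in a trap,
$$\|x_{n+1}-x_n\|\ge\beta\operatorname{dist}(p(x_n),L)$$
and the right side is bounded away from zero. So the orbit does not converge, and $p(x_n)$ never approaches a solution.

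## 2 The forced iteration

We first show that $y_{n+1}=Ty_n+h_n$ can imitate any map when the vectors $h_n\in V$ are ours to choose. In this section $m=k\ge3$, all radii are $1$, and $L=\mathbb C(1,\dots,1)$. We regard $V$ as a real Euclidean space. Put
$$F_j(v):=v-\beta\operatorname{sgn}(v_j)\,Qe_j\qquad(v\in V,\ v_j\neq0).$$
Write $v=\beta\zeta\,Qe_j+v'$ with $v'\perp\mathbb C\,Qe_j$. Then $F_j$ fixes $v'$ and acts on $\zeta\in\mathbb C$ by
$$f(\zeta):=\zeta-\operatorname{sgn}\zeta .$$

A *word* is a finite composition of maps $F_j$ and translations of $V$. Let $\mathcal G$ be the set of smooth maps $g:V\to V$ with the following property. Given a ball and $\varepsilon>0$, for every sufficiently small $\delta>0$ there is a word $W$ such that $\delta^{-1}W(\delta\,\cdot)$ is defined on the ball and lies within $\varepsilon$ of $g$ there in $C^r$. The set $\mathcal G$ is closed under composition and under $C^r$ limits on bounded sets.

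**Proposition 1.** *The set $\mathcal G$ contains every real affine map of $V$. It also contains every shear $v\mapsto v+\varphi(v)^2e$, where $\varphi$ is a real linear functional and $\varphi(e)=0$.*

*Proof.* Translations lie in $\mathcal G$, and so does each derivative $DF_j(v)$. Now $Df(\zeta)$ fixes $\zeta$ and multiplies $i\zeta$ by $1-1/|\zeta|$, which can be any number less than $1$. Call the unit vectors in $\bigcup_j\mathbb C\,Qe_j$ *generators*. Composing two derivatives, we find that $\mathcal G$ contains the dilation by any real factor along any generator $w$.

The closed subgroup of $GL(V)$ generated by the invertible dilations therefore lies in $\mathcal G$. Its Lie algebra $\mathfrak g$ contains each $ww^{\mathsf T}$. Suppose $\mathfrak g\supseteq\mathfrak{gl}(E)$ for a subspace $0\ne E\neq V$. The generators span $V$, and non-orthogonality makes them a connected graph because $\langle Qe_i,Qe_j\rangle=-1/k$ for $i\ne j$. Hence some generator is $w=w_1+w_2$ with $0\ne w_1\in E$ and $0\ne w_2\perp E$.

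Bracketing with the orthogonal projection onto $E$ has eigenvalues $1,-1,0$ on the three parts
$$w_1w_2^{\mathsf T},\qquad w_2w_1^{\mathsf T},\qquad w_1w_1^{\mathsf T}+w_2w_2^{\mathsf T}$$
of $ww^{\mathsf T}$. So each part lies in $\mathfrak g$. Further brackets with $\mathfrak{gl}(E)$ give $\mathfrak g\supseteq\mathfrak{gl}(E+\mathbb Rw)$. Starting from the span of one generator, induction yields $\mathfrak g=\mathfrak{gl}(V)$. Negative dilations give the other component of $GL(V)$, and limits give the singular maps.

For the shears, let $g(\zeta):=f(\frac12+\zeta)+\frac12$ and write $\zeta=X+iY$. Up to terms of third order,
$$g(X,Y)=(X+2Y^2,\ -Y+4XY),\qquad (g\circ g)(X,Y)=(X+4Y^2,\ Y-8XY).$$
Thus $\delta^{-1}(g\circ g)(\delta\,\cdot)=I+\delta q+O(\delta^2)$ in $C^r$ on bounded sets, where $q=(4Y^2,-8XY)$. The field $q$ is complete, since it conserves $2X^2+Y^2$. By the convergence of Euler's method, $\lfloor t/\delta\rfloor$ iterations tend to the time-$t$ flow of $q$. This flow, extended by the identity in $v'$, therefore lies in $\mathcal G$.

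Conjugating by $Y\mapsto2\sqrt t\,Y$ gives the time-one flow of $(Y^2,-8tXY)$. As $t\downarrow0$ this tends to $(X,Y)\mapsto(X+Y^2,Y)$. Every non-trivial shear is linearly conjugate to this one. □

**Corollary 1.** *Let $\Psi:\mathbb R^d\to\mathbb R^d$ be polynomial. For large $k$, identify $\mathbb R^d$ with a subspace of $V$, and let $\xi(v)$ be the orthogonal projection of $v$ onto it. Then $v\mapsto\Psi(\xi(v))$ lies in $\mathcal G$.*

*Proof.* First set all coordinates other than $\xi$ to zero. By polarization, two shears add the product of two given coordinates to another coordinate. So the monomials of $\Psi$ can be built successively in spare coordinates. An affine map then assembles $\Psi$. □

**Proposition 2.** *Given $\Phi$ and $\varepsilon>0$, there is $k$ such that the following holds for all large $N$. There are $h_0,\dots,h_{N-1}\in V$ and real affine coordinates $(\xi,\eta)\in\mathbb R^d\times\mathbb R^{2k-d}$ on $\mathbb C^k$ in which the map*
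$$y\mapsto-\big[(T+h_{N-1})\circ\dots\circ(T+h_0)\big](y)$$
*is defined for $\|\xi\|,\|\eta\|\le1$ and lies within $\varepsilon$ of $(\Phi(\xi),0)$ in $C^r$.*

*Proof.* A *program* of length $N$ is a map $y\mapsto t_N+T(t_{N-1}+\dots+T(t_0+y)\cdots)$ with all $t_n\in V$. For $w\in V$,
$$T(y+\lambda w)-\lambda w=(1-\alpha)Py+Qy+(\alpha P-\beta Q)p(y+\lambda w).\tag{2.1}$$
We let $\lambda\to\infty$. All limits are in $C^r$ on compact subsets of the domain of the limit map.

First take $w$ with no zero coordinate, and put $u_*:=Pp(w)$. Up to a translation in $V$, the limit of (2.1) is $y\mapsto(1-\alpha)Py+Qy+\alpha u_*$. The powers of this map tend to
$$E(y):=u_*+Qy .$$
So $E$ can be approximated to any given accuracy by programs of every large length.

Next take $w$ whose only zero coordinate is the $j$th. The limit of (2.1), preceded and followed by $E$, acts on $v=Qy$ as
$$v\mapsto v-\beta\operatorname{sgn}\big(v_j+(u_*)_j\big)Qe_j+\text{constant}.$$
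Up to translations of $V$ this is $F_j$. Hence, for any word $W$, the map $y\mapsto u_*+W(Qy)$ can be approximated by programs of every large length.

We may assume that $\Phi$ is polynomial. Corollary 1 gives $k$, $\delta$ and $W$ with $\delta^{-1}W(\delta v)$ close to $-\Phi(\xi(v))$ for $\|v\|\le2$. Extend $\xi$ to orthonormal coordinates on $\mathbb C^k$ and write $y=-u_*+\delta(\xi,\eta)$. In these coordinates $-(u_*+W(Qy))$ is close to $(\Phi(\xi),0)$. The same is then true of the negative of an approximating program.

Finally put $h_n:=t_{n+1}$ for $n\le N-2$ and $h_{N-1}:=t_N-t_0$, and translate the coordinates by $t_0$. □

## 3 Driving one problem by another

We now show that the forcing can be supplied by a second problem with much larger radii.

Take two problems $(L_1,b^1)$ and $(L_2,b^2)$ and a complex linear map $K:L_1\to L_2^\perp$. For $t>0$ define the *coupled problem* by
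$$L^t:=\{(\sigma,\,t\zeta+tK\sigma):\sigma\in L_1,\ \zeta\in L_2\},\qquad b^t:=(b^1,tb^2).$$
We write its points as $(x,ty)$ and use $(x,y)$ as coordinates.

**Proposition 3.** *As $t\to0$, the operator and the shadow of the coupled problem tend to*
$$(x,y)\mapsto\big(T_1x,\ T_2y+\beta Ks_1(x)\big)\quad\text{and}\quad(x,y)\mapsto\big(s_1(x),\ s_2(y)+Ks_1(x)\big),\tag{3.1}$$
*in $C^r$ on compact sets of points with no zero coordinate. If $\sigma$ solves the first problem, $y^*\in S_2$ and $K\sigma=Q_2y^*$, then $(\sigma,ty^*)$ solves the coupled problem.*

*Proof.* The projection of $(x,ty)$ onto $L^t$ is found by minimizing
$$\|\sigma-x\|^2+t^2\|\zeta-P_2y\|^2+t^2\|K\sigma-Q_2y\|^2 .$$
This gives $\zeta=P_2y$ and $\sigma=(I+t^2K^*K)^{-1}(P_1x+t^2K^*Q_2y)$. In the coordinates $(x,y)$ the projection therefore tends to $(P_1x,\,P_2y+KP_1x)$. The torus projection is $(p_1(x),p_2(y))$ for every $t$. Substitution in (1.2) gives (3.1). The last assertion is immediate from the definition of $L^t$. □

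Let $\mathcal H_\tau$ be the $N$-dimensional space of complex sequences with $g_{n+N}=\tau g_n$, and let $Z$ be the shift $(Zg)_n=g_{n+1}$. We use the same notation for vector sequences. The eigenvalues of $Z$ are the $N$th roots of $\tau$, so $Z-1$ is invertible when $\tau\ne1$. The operator
$$\Theta:=\beta^{-1}\big[(\alpha+\beta)-\alpha^2(Z-1+\alpha)^{-1}\big]$$
is always invertible, because its symbol vanishes only at $1-\alpha\beta/(\alpha+\beta)\in(0,1)$.

**Proposition 4.** *Take a problem with positive radii, and $\tau\ne1$. Let $g,f\in\mathcal H_\tau$ take values in $V$. Suppose that, for each $j$, the $j$th coordinates of $g_0,\dots,g_{N-1}$ are non-zero and do not all lie on one real line through $0$. Then for large $\lambda$ the recurrence*
$$y_{n+1}=Ty_n+\lambda(g_{n+1}-g_n)+f_n$$
*has a solution in $\mathcal H_\tau$ with no zero coordinates, at which the derivative of $y_0\mapsto\tau^{-1}y_N$ has spectral radius less than one. As $\lambda\to\infty$, its sequence of shadows tends to $\Theta\,Pp(g)$.*

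*Proof.* Write $y_n=u_n+\lambda(g_n+\zeta_n)$ with $u_n\in L$ and $\zeta_n\in V$. Then
$$\begin{aligned}u_{n+1}&=(1-\alpha)u_n+\alpha Pp(g_n+\zeta_n+u_n/\lambda),\\ \zeta_{n+1}&=\zeta_n+\lambda^{-1}\big[f_n-\beta Qp(g_n+\zeta_n+u_n/\lambda)\big].\end{aligned}$$
This system is smooth in $1/\lambda$. At $1/\lambda=0$ it has the solution $\zeta=0$, $u=\alpha(Z-1+\alpha)^{-1}Pp(g)$. There the derivative of the return map is block triangular, with diagonal blocks $\tau^{-1}(1-\alpha)^N$ and $\tau^{-1}$. It has no eigenvalue $1$, so the solution persists by the implicit function theorem. Formula (1.2) gives the limit of the shadows.

For large $\lambda$ the derivative of the return map in the variables $(u,\zeta)$ is
$$\tau^{-1}\begin{pmatrix}(1-\alpha)^NI+O(\lambda^{-1})&O(1)\\ O(\lambda^{-2})&I-\beta\lambda^{-1}H+O(\lambda^{-2})\end{pmatrix},\qquad H:=\sum_{n<N}Q\,Dp(g_n)\big|_V .$$
In coordinate $j$, $Dp(g_n)$ is a positive multiple of the real projection onto $i(g_n)_j$. So the hypothesis makes $H$ positive definite. For large $\lambda$ the matrix is then a strict contraction in the norm $\lambda^{-3/2}\|u\|+\|\zeta\|$. □

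Suppose that a stable spurious cycle of the first problem supplies such a forcing through (3.1). The derivative of (3.1) is block triangular, so the pair $(x_n,y_n)$ is a stable cycle of (3.1). It persists for small $t$. It remains spurious, because the first component of a point of $L^t$ lies in $L_1$.

## 4 A stable rotating wave

The basic oscillator comes from closing an equilateral triangle. Put
$$\chi:=\tfrac1{\sqrt3}\big(1,e^{2\pi i/3},e^{4\pi i/3}\big).$$
For $0<c<1$ consider the problem in $\mathbb C^3\times\mathbb C$ with
$$L=\operatorname{span}\big\{(\bar\chi,0),\ (\sqrt c\,\chi,\sqrt{1-c})\big\},\qquad b=\big(\tfrac1{\sqrt3},\tfrac1{\sqrt3},\tfrac1{\sqrt3},0\big).$$
One orientation of the triangle, $(\bar\chi,0)$, is a solution. We show that the other can rotate for ever.

The subspace of points $(y\chi,w)$ is invariant under $P$ and $T$. On it, replace $p(x_n)$ in (1.1) by a prescribed input $z^n(\chi,\varrho)$. Solving separately for the components in $L$ and $L^\perp$ gives a solution with $y_n=(\Gamma(z)+\varrho\Delta(z))z^n$, where
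$$\Gamma(z):=\frac{\alpha c}{z-1+\alpha}-\frac{\beta(1-c)}{z-1},\qquad \Delta(z):=\sqrt{c(1-c)}\Big(\frac{\alpha}{z-1+\alpha}+\frac\beta{z-1}\Big).$$
When $\varrho=0$, this solution has $w_n=\Delta(z)z^n$.

Let $z=e^{i\omega}$ with $\omega>0$ small, and determine $c$ from
$$\frac{\alpha c}{|z-1+\alpha|^2}=\frac{\beta(1-c)}{|z-1|^2}.$$
Call the resulting problem $O_\omega$. Then $\rho:=\Gamma(z)$ is real, and as $\omega\to0$,
$$\kappa:=\beta(1-c)=\omega^2/\alpha+O(\omega^4),\qquad\rho\to1,\qquad\arg\Delta(z)\to-\pi/2 .$$
Hence $x_n=z^n(\rho\chi,\Delta(z))$ is an orbit of $T$. We call it the *wave*. It is a spurious cycle of period one and twist $z$.

**Proposition 5.** *The wave is stable for all small $\omega>0$.*

*Proof.* Let $J:=z^{-1}DT(x_0)$, so that $J(ix_0)=ix_0$. We must show that the other seven eigenvalues lie in the open unit disc.

As $\omega\to0$, $J$ tends to a map that is the identity on the last coordinate. On $\mathbb C^3$ this limit fixes $i\chi$ and multiplies $\chi$ by $1-\alpha$. In the remaining space $\mathbb C\bar\chi\oplus\mathbb C(1,1,1)$, each tangent vector of the torus at $\chi$ has two components of equal norm. So this space splits into two real planes, on each of which the limit is
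$$\begin{pmatrix}1-\alpha/2&\alpha/2\\-\beta/2&1-\beta/2\end{pmatrix}.$$
For this matrix,
$$1-\det=\tfrac12(\alpha+\beta-\alpha\beta),\qquad 1-\operatorname{tr}+\det=\tfrac12\alpha\beta,\qquad1+\operatorname{tr}+\det=4-\alpha-\beta+\tfrac12\alpha\beta .$$
All three are positive, so its eigenvalues lie in the open disc. Thus five eigenvalues of $J$ stay inside the disc and three tend to $1$.

To find the latter, perturb the phase of $y_n$ by $\operatorname{Re}\nu^n$. The input changes by $iz^n\operatorname{Re}\nu^n$, and the resulting change in the phase of $y_n$ is
$$\operatorname{Re}\Big(\frac{\Gamma(\nu z)+\Gamma(\nu\bar z)}{2\rho}\,\nu^n\Big).$$
So $\nu$ is an eigenvalue of $J$ whenever
$$\Gamma(\nu z)+\Gamma(\nu\bar z)=\Gamma(z)+\Gamma(\bar z).\tag{4.1}$$
Near $s=0$ we have, with analytic remainders,
$$\Gamma(e^s)=-\frac\kappa s+1-\frac s\alpha+\frac{2-\alpha}{2\alpha^2}s^2+O(s^3)+O(\omega^2).\tag{4.2}$$
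Put $\nu=e^{\omega\mu}$ with $\mu$ near $\pm i\sqrt2$. After division by $-2\omega\mu/\alpha$, equation (4.1) becomes
$$1+\frac1{1+\mu^2}-\frac{2-\alpha}{2\alpha}\,\omega\mu+O(\omega^2)=0 .$$
At $\omega=0$ the roots $\pm i\sqrt2$ are simple. They continue to
$$\mu=\pm i\sqrt2-\frac{2-\alpha}{4\alpha}\,\omega+O(\omega^2).$$
Both have negative real part, so the two remaining eigenvalues lie in the open disc. □

At a point $x$ of the circle of waves, let $\vartheta_x$ be the real linear functional that vanishes on the stable subspace and has $\vartheta_x(ix)=1$. Then $\vartheta_{Tx}\circ DT(x)=\vartheta_x$. Put
$$R_x(\varrho):=\vartheta_{Tx}\big((\alpha P-\beta Q)(0,\varrho)\big).$$
This is the first-order phase shift caused by adding $\varrho$ to the last coordinate of $p(x)$.

**Proposition 6.** *If $\omega$ is small and $w$ is the last coordinate of $x$, then $R_x(i\operatorname{sgn}w)<0$.*

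*Proof.* By symmetry take $x=x_0$. Replace $p$ by $(\chi,\epsilon\varrho)\operatorname{sgn}y$. The modified map $T_\epsilon$ has a wave of frequency $\omega'$ when $(\Gamma+\epsilon\varrho\Delta)(e^{i\omega'})$ is real and positive. By (4.2), $\operatorname{Re}(z\Gamma'(z))\to-2/\alpha$. So the implicit function theorem gives $\omega'(\epsilon)$ with
$$\frac{d\omega'}{d\epsilon}(0)=-\frac{\operatorname{Im}(\varrho\Delta(z))}{\operatorname{Re}(z\Gamma'(z))}.$$
Differentiating $T_\epsilon x_\epsilon=e^{i\omega'}x_\epsilon$ and applying $\vartheta_{Tx}$ shows that this derivative equals $R_x(\varrho)$. For $\varrho=i\operatorname{sgn}\Delta(z)$ we have $\operatorname{Im}(\varrho\Delta)=\operatorname{Re}(\Delta^2)/|\Delta|$. This is negative for small $\omega$, and the claim follows. □

## 5 Clocks

A *clock* of period $N$ is a problem with a solution $\sigma$ and a stable spurious cycle of period $N$ such that
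$$s(x_0),\ \dots,\ s(x_{N-1}),\ \sigma$$
are linearly independent over $\mathbb C$. When the first problem in Proposition 3 is a clock, we may prescribe $K$ freely on these vectors. A clock can therefore deliver any $L_2^\perp$-valued forcing in $\mathcal H_\tau$ while keeping the coupled problem solvable.

We first obtain a long cycle by locking two waves together.

**Proposition 7.** *For all large $N$ there are problems with $m=8$ and $\ell=4$ that have a solution $\sigma$ and a stable spurious cycle of period $N$, with twist $\tau$ arbitrarily near $-1$. Moreover, there are complex linear functionals $\varphi_1,\varphi_2$ on $L$, vanishing at $\sigma$, with the following property. The sequences $g^1,g^2\in\mathcal H_\tau$ defined by*
$$g^i_{n+1}-g^i_n=\varphi_i(s(x_n))$$
*have no zero terms, and the ratios $g^1_n/g^2_n$, $0\le n<N$, are distinct.*

*Proof.* Take the direct sum of $O_{\omega_1}$ and $O_{\omega_2}$, with $\omega_1=3\pi/N$ and $\omega_2=\pi/N$. Pairs of waves satisfy $T^Nx=-x$. Write their last coordinates as $w_j=r_je^{i\theta_j}$. Modulo the common phase, these pairs form a circle of fixed points of $T^N$ with parameter $\psi=\theta_1-\theta_2$. By Proposition 5, the eigenvalues transverse to this circle lie in the open disc.

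The coordinates $w_1,w_2$ both have radius zero. Without changing the iteration, we may therefore replace them by
$$X=w_1\cos\gamma+w_2\sin\gamma,\qquad X'=-w_1\sin\gamma+w_2\cos\gamma .$$
Except for at most two values of $\gamma\in(0,\pi/2)$, neither vanishes on any pair of waves.

We now perturb. Replace $\omega_1$ by $\omega_1+\epsilon\mu$, with $\mu$ real. Let $\sigma\in L$ have $\bar\chi$-component $1$ in both summands, with $X=\epsilon$ and $X'=0$. Take the moduli of the coordinates of $\sigma$ as the new radii, so that $\sigma$ is a solution.

To first order in $\epsilon$ there are three effects on $\psi$ at each step.

- The change of frequency contributes $\epsilon\mu$.
- The change in the six triangle radii commutes with separate rotations of the two summands. Its contribution is independent of $\psi$ and $\mu$.
- The new radius of $X$ contributes $\epsilon M(\psi)$, where
$$M(\psi)=\cos\gamma\;R^1(\operatorname{sgn}X)-\sin\gamma\;R^2(\operatorname{sgn}X)$$
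and $R^1,R^2$ are the phase responses of the two waves.

Put $\bar M(\psi):=\sum_{n<N}M(\psi+2\pi n/N)$. We claim that $\bar M$ is non-constant for some admissible $\gamma$. At the exceptional value $\gamma_0$ with $r_1\cos\gamma_0=r_2\sin\gamma_0$, the coordinate $X$ vanishes only for $\psi=\pi$. The one-sided limits of $\operatorname{sgn}X$ there are $\pm ie^{i\theta_1}=\mp ie^{i\theta_2}$. Those of $M$ are
$$\pm\big[\cos\gamma_0\,R^1(ie^{i\theta_1})+\sin\gamma_0\,R^2(ie^{i\theta_2})\big],$$
which are non-zero by Proposition 6. Exactly one term of $\bar M$ jumps at $\pi$, so $\bar M$ takes different values at two points of continuity. These values remain different for admissible $\gamma$ near $\gamma_0$, which proves the claim.

Fix such a $\gamma$. Then $\bar M$ is smooth and periodic, so $\bar M'(\psi_0)<0$ for some $\psi_0$. Choose $\mu$ so that the total drift vanishes at $\psi_0$. In local coordinates $(\psi,\eta)$, with $\eta$ along the stable subspaces, $T^N$ takes the form
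$$\begin{aligned}\psi&\mapsto\psi+\epsilon\big(\bar M(\psi)-\bar M(\psi_0)\big)+O(\epsilon^2+\epsilon\|\eta\|+\|\eta\|^2),\\ \eta&\mapsto\Lambda(\psi)\eta+O(\epsilon+\|\eta\|^2),\end{aligned}$$
where the remainders are smooth and $\Lambda(\psi)$ has spectral radius less than one.

Solve the second fixed point equation for $\eta=O(\epsilon)$, and divide the first by $\epsilon$. The implicit function theorem gives a fixed point with $\psi=\psi_0+O(\epsilon)$. The off-diagonal blocks of the derivative there are $O(\epsilon)$. So one eigenvalue is $1+\epsilon\bar M'(\psi_0)+O(\epsilon^2)$ and the rest are near those of $\Lambda(\psi_0)$. For small $\epsilon>0$ we have a stable spurious cycle, whose twist tends to $-1$.

Let $\varphi_j$ be the $\chi$-component in the $j$th summand, corrected by $O(\epsilon)$ so that it vanishes at $\sigma$. At $\epsilon=0$, (1.2) shows that $\varphi_j(s(x_n))$ is a non-zero multiple of $e^{i\omega_jn}$, and hence so is $g^j_n$. The ratios are then a non-zero multiple of $e^{2\pi in/N}$. They remain distinct for small $\epsilon$. □

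**Proposition 8.** *Let $N$ be large, $\ell\ge N+5$ and $m\ge\ell+N+6$. Then there are clocks of period $N$ and size $(m,\ell)$, with twist arbitrarily near $-1$.*

*Proof.* Start from Proposition 7 and put $g(\zeta):=g^1+\zeta g^2$ for $\zeta\in\mathbb C$. Call $\zeta$ *good* if no term of $g(\zeta)$ vanishes and $g_0(\zeta)/g_1(\zeta)$ is not real. That ratio is a non-constant Möbius function of $\zeta$, so good values are dense.

The sequences $\operatorname{sgn}g(\zeta)$, for good $\zeta$, span $\mathcal H_\tau$. Indeed, suppose that $\sum_{n<N}c_n\operatorname{sgn}g_n(\zeta)=0$ for all good $\zeta$. By continuity this holds away from the $N$ distinct points $-g^1_n/g^2_n$. At the $n$th of these points only the $n$th sign function fails to have a limit, so $c_n=0$. Choose good $\zeta_1,\dots,\zeta_N$ giving a basis, and put $\zeta_{N+1}:=\zeta_1$.

As second problem take $N+1$ copies of the line $\mathbb C(1,1)\subset\mathbb C^2$, each with radii $(3,1)$. Let $y^*$ equal $(3,1)$ in the first $N$ copies and $-(3,1)$ in the last. Choose a functional $\varphi_0$ with $\varphi_0(\sigma)=1$, and set
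$$Kx:=\frac\lambda\beta\Big((\varphi_1+\zeta_j\varphi_2)(x)\,(1,-1)\Big)_{j\le N+1}+\varphi_0(x)\,Q_2y^* .$$
Then $K\sigma=Q_2y^*$, and the forcing $\beta Ks(x_n)$ has the form required by Proposition 4, with reference sequence $g(\zeta_j)(1,-1)$ in the $j$th copy. In that copy
$$P_2\,p\big(g_n(\zeta_j)(1,-1)\big)=\operatorname{sgn}g_n(\zeta_j)\,(1,1).$$

Consider the $L_2$-components of the $N$ shadows in (3.1) and of the solution. As $\lambda\to\infty$ they tend to the columns of the square matrix whose $j$th row is
$$\big(\Theta\operatorname{sgn}g(\zeta_j),\ \pm2\big),$$
with the minus sign only for $j=N+1$. Subtracting the first row from the last shows that this matrix is invertible. Taking $\lambda$ large and then $t$ small gives a clock of size $(2N+10,\,N+5)$.

To enlarge it, let $0\le\ell'<m'$. Take an $\ell'$-dimensional subspace of $\mathbb C^{m'}$ orthogonal to $(1,\dots,1)$, with unit radii. Let the clock force this problem as in Proposition 4, with $g_n$ suitable scalar multiples of $(1,\dots,1)$, and choose $K\sigma$ to keep it solvable. The shadows and the solution remain independent for small $t$, since their first components are independent in the limit. This gives all the stated sizes. Each coupling changes the twist arbitrarily little. □

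## 6 Universality

We now let a clock drive the iteration of Section 2.

**Theorem 1.** *Let $\alpha,\beta\in(0,2)$ and $\varepsilon>0$. Let $\Phi$ be a $C^r$ map of the closed unit ball of $\mathbb R^d$ into its interior, where $1\le r<\infty$. There is $\ell_0$ such that, whenever $\ell\ge\ell_0$ and $m\ge\ell+\ell_0$, there is a non-empty open set of instances $(A,a)\in\mathbb C^{m\times\ell}\times\mathbb C^\ell$ for which the operator (1.1) has a trap modelled on $\Phi$ to within $\varepsilon$.*

*Proof.* We may assume that $\varepsilon<\min\{\frac12,\,1-\max\|\Phi\|\}$. Apply Proposition 2 with accuracy $\varepsilon/2$, taking $N$ large enough for Proposition 8. This fixes $k$, $N$ and $h_0,\dots,h_{N-1}$. Put $\ell_0:=N+k+5$.

Take a clock of period $N$ and size $(m-k,\,\ell-1)$. Choose its twist $\tau$ so close to $-1$ that
$$R:=\tau^{-1}(T_2+h_{N-1})\circ\dots\circ(T_2+h_0)$$
is still within $3\varepsilon/4$ of $(\Phi,0)$ in the coordinates $(\xi,\eta_2)$ of Proposition 2. Define $K$ so that $\beta Ks(x_n)=h_n$ for $0\le n<N$ and $K\sigma=0$. The coupled problem has size $(m,\ell)$. It is solvable, with $y^*=(1,\dots,1)$.

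Consider first the limit map (3.1). Represent classes modulo phase by requiring $x$ to lie in the real hyperplane through $x_0$ orthogonal to $ix_0$. The $N$th iterate of (3.1) then has the form
$$(x,y)\mapsto(R_1(x),R_2(x,y)),\qquad R_1(x_0)=x_0,\quad R_2(x_0,\cdot)=R .$$
Since the clock's cycle is stable, $\Lambda:=DR_1(x_0)$ has $\|\Lambda\|<1$ in a suitable norm. Write $x=x_0+\delta\eta_1$ with $\|\eta_1\|\le1$. As $\delta\to0$, the return map tends in $C^r$ to
$$(\eta_1,\xi,\eta_2)\mapsto\big(\Lambda\eta_1,\ R(\xi,\eta_2)\big).$$

Give $\eta=(\eta_1,\eta_2)$ the maximum norm. This limit satisfies condition 2 in the definition of a trap, and maps $B\times B'$ into its interior. The $N$ states of the clock are spurious. They are also distinct modulo phase, because their shadows are independent. So both conditions hold for some small $\delta$.

Fix this $\delta$. By Proposition 3, the conditions hold for the coupled problem with some small $t>0$. Choose $A$ with range $L^t$, and $a$ such that $Aa$ is a solution. Since $P$ and $b$ depend continuously on $(A,a)$, all nearby instances have the trap. □

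**Corollary 2.** *Let $\alpha,\beta\in(0,2)$ and let $q\ge1$ be an integer. For all large $\ell$ and all $m\ge4\ell-4$, each of the following occurs on a non-empty open set of instances whose measurements determine every signal up to phase.*

*(a) There are at least $q$ distinct stable spurious cycles.*

*(b) There is a compact forward invariant subset of $\mathbb X$, with non-empty interior, on which $p(x)\notin L$ and $T$ has positive topological entropy. Along every orbit in it, the derivative expands a $q$-dimensional subspace exponentially.*

*Proof.* For $m\ge4\ell-4$, the map $a\mapsto|Aa|$ is injective modulo phase for all $A$ outside a proper real algebraic set [10]. We remove that set from the open set of Theorem 1.

For (a), let $\Phi$ be constantly equal to $\xi_i$ near each of $q$ distinct interior points $\xi_i$. If $\varepsilon$ is small, $T^N$ contracts the product of a small ball about $\xi_i$ with $B'$ into itself. The resulting fixed points lie on different cycles, because $T^N$ is the first return map to $U$.

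For (b), take $\mathbb R^d=\mathbb C^q$ and $c:=1/(2\sqrt q)$. Let $\Phi(\xi)_j=c(\operatorname{sgn}\xi_j)^2$ for $|\xi_j|\ge c/2$, cut off smoothly near $\xi_j=0$. For small $\varepsilon$, $T^N$ maps
$$\Omega:=\{c/2\le|\xi_j|\le3c/2\text{ for all }j\}\times B'$$
into itself. Write $\xi_j=\rho_je^{i\theta_j}$. On $\Omega$ the new coordinates are $\theta'=2\theta+e$ and $\rho'_j=c+O(\varepsilon)$, where $e$ and the radial errors are $O(\varepsilon)$ in $C^1$.

Since $\|DG\|<1$, the cone
$$\|d\rho\|\le\|d\theta\|,\qquad\|d\eta\|\le2\|d\theta\|$$
is invariant, and in it $\|d\theta'\|\ge\frac32\|d\theta\|$. This gives the expansion.

The map
$$H:=\theta+\sum_{j\ge0}2^{-j-1}\,e\circ T^{Nj}$$
from $\Omega$ to the $q$-torus is continuous and satisfies $H\circ T^N=2H$. It is onto, being homotopic to $\theta$. So $T^N|_\Omega$ has entropy at least $q\log2$. The required set is $\bigcup_{n<N}T^n\Omega$. □

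## 7 Behaviour from a random start

A trap may be small. Nevertheless, repeating the oscillator of Section 4 makes failure overwhelmingly likely. In this section, if a coordinate of an iterate vanishes, any nearest point of $S$ may be used.

**Theorem 2.** *For $\alpha,\beta\in(0,2)$ there is $c_0>0$ with the following property. For all $\ell\ge3$ and $m\ge2\ell$ there is a non-empty open set of instances on which, for a standard complex Gaussian $x_0\in\mathbb C^m$,*
$$\mathbb P\Big(\inf_n\operatorname{dist}(p(x_n),L)>0\Big)\ge1-2e^{-c_0\ell}.$$

*Proof.* Fix a small $\omega$. Replace the radii of $O_\omega$ by the moduli of a point of $L$ near $(\bar\chi,0)$ with no zero coordinate. The stable wave persists. So there is a bounded open set $U_0\subset\mathbb C^4$ with $T\overline{U_0}\subset U_0$, on whose closure no coordinate vanishes and $Qp(x)\ne0$. Let $\pi_0>0$ be its Gaussian measure.

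Take the direct sum of $j:=\lfloor(\ell-1)/2\rfloor$ copies of this problem and one solvable problem with positive radii of the remaining size. Choose $R$ with $\mathbb P(\|x_0\|>R)\le(1-\pi_0)^j$. With probability at least $1-2(1-\pi_0)^j$, we have $\|x_0\|\le R$ and some block of $x_0$ lies in $U_0$.

Orbits with $\|x_0\|\le R$ are uniformly bounded for all nearby instances. Indeed, write $x_n=u_n+v_n$ with $u_n\in L$ and $v_n\in V$. The inequality $\|u_{n+1}\|\le|1-\alpha|\,\|u_n\|+\alpha\|b\|$ gives a uniform bound $C$ on $\|u_n\|$. Since $\operatorname{Re}\langle x_n,p(x_n)\rangle\ge b_{\min}\|v_n\|$,
$$\|v_{n+1}\|^2\le\|v_n\|^2-2\beta\big(b_{\min}\|v_n\|-C\|b\|\big)+\beta^2\|b\|^2 .$$
Thus $\|v_n\|$ decreases whenever it exceeds a fixed level, and it changes by at most $\beta\|b\|$ in one step.

On a bounded set, the operator of a nearby instance is uniformly close to that of the direct sum, provided the same phases are used at zero coordinates. So for all instances near enough, a block that starts in $U_0$ remains there, whatever the other blocks do. Then $\|Qp(x_n)\|$ stays bounded away from zero. Finally, $j\ge\ell/4$. □

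## 8 Some final remarks

**Remark 2** (Lyapunov functions). Benoist's proof uses a function that decreases along orbits until they reach a solution. By Corollary 2(a), no continuous phase-invariant function can decrease strictly off the fixed points for generic phase retrieval, once $\ell$ is large and $m\ge4\ell-4$. A global convergence theorem must use quantitative or structural information about $(A,a)$. ◊

**Remark 3** (the scope of the construction). The operator depends on $A$ only through its range and the radii, so our examples can be given orthonormal columns. However, their radii occupy widely separated scales. The proof gives no useful bound on $\ell_0$ or on the size of the open sets of instances. ◊

The subspaces that arise in diffraction imaging are much more rigid than ours, and we do not know whether they can carry a clock. We leave open the following.

**Conjecture 1.** *There is a two-dimensional oversampled Fourier phase retrieval problem with a support constraint, uniquely solvable up to the usual trivial ambiguities, whose Douglas–Rachford iteration has the behaviour in Corollary 2(b).*
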